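# *The Price of One Bit:* Limits of Binarized Back-Projection in 1-bit Fourier Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quantized projected back-projection estimates a sparse signal by multiplying its 1-bit measurements with a 1-bit matrix and keeping the $s$ largest entries. We determine how many Fourier measurements such a reconstruction needs when the frequencies, the non-adaptive thresholds and the back-projection matrix are all chosen freely. Suppose that the real and imaginary parts of this matrix take at most $K$ nonzero magnitudes, and that every $s$-sparse signal in the unit ball of $\mathbb C^N$ must be recovered within a small error $\delta$. For a prime power $N\ge s/\delta^2$, the least number of measurements is $\delta^{-2}s\,(s^{1/(2K)}+\min\{\delta^{-1},\sqrt s\})$, up to powers of $\log N$. At constant accuracy, and up to the same factors, a binary back-projection thus needs $s^{3/2}$ measurements, a $b$-bit one with a sign bit needs $s^{1+2^{-b}}$, and an unrestricted one needs $s$.**

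## 1 Introduction

In Compressive Sensing (CS), an $s$-sparse signal can be estimated from a number of Fourier coefficients that is nearly linear in $s$, thanks to the restricted isometry property (RIP) [1]. Xu and Jacques [2] proved that projected back-projection (PBP) tolerates a dithered quantization of these measurements. Feuillen, Davies, Vandendorpe and Jacques [3] then binarized the back-projection matrix as well, so that the back-projection only compares and counts bits. For their scheme, called QPBPQ, they announced a uniform error $O(\sqrt{s/m})$ from $m$ measurements. In their simulations, binarizing the matrix cost only a constant factor.

This rate treats the range of the quantizer as a constant. However, a Fourier coefficient of a unit $s$-sparse signal can be as large as $\sqrt s$. When the dither covers that range, the error of QPBPQ is at least of order $s/\sqrt m$ (see Sec. 2). We ask how much of this loss can be removed by better frequencies, better thresholds or a better binary matrix.

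Existing lower bounds do not settle this question. Counting quantization cells gives an error of order at least $s/m$ for any decoder [4], and iterative methods essentially reach it for sub-Gaussian matrices [5]. The bound of order $(s/m)^{1/3}$ in [6] concerns approximately sparse signals. Work on mismatched operators [7] gives sufficient conditions for recovery. We know of no earlier lower bound that depends on the alphabet of the back-projection.

We prove three results on uniform recovery within error $\delta$. The two lower bounds assume that $\delta$ is small and that $N\ge s/\delta^2$.

(*i*) A back-projection with $K$ magnitudes needs $m\ge c\,\delta^{-2}s^{1+1/(2K)}$ Fourier measurements when $N$ is a power of two. For other prime powers, we lose only a factor $\log s$.

(*ii*) If $s\ge C\log^3N$, a back-projection of any precision needs $m\ge c\,\delta^{-2}s\min\{\delta^{-1},\sqrt{s/\log N}\}$.

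(*iii*) A binary matrix whose rows carry $K$ different gains attains the sum of these bounds, up to logarithmic factors.

Binarization therefore has a polynomial price at constant accuracy. This price is hidden when the dither is uniform, because that dither is wasteful for the unquantized back-projection too.

## 2 System Model & Reconstruction

Let $F_{kj}=e^{-2\pi\mathsf i kj/N}$ for $k,j\in\mathbb Z_N$, and let $\Sigma_s$ be the set of $s$-sparse vectors $x\in\mathbb C^N$ with $\|x\|_2\le1$. The letters $c,C$ denote positive absolute constants, not always the same.

A *scheme* consists of three objects, all fixed before the signal:

- a matrix $\Phi\in\mathbb C^{m\times N}$ whose rows are unimodular multiples of rows of $F$, with repetitions allowed;
- a vector of thresholds $\tau\in\mathbb C^m$;
- a back-projection matrix $A\in\mathbb C^{m\times N}$.

It computes
$$z(x)=\operatorname{sign}(\Phi x-\tau),\qquad u(x)=A^*z(x),\qquad \hat x=\mathsf H_s(u(x)).\tag{1}$$
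The sign acts on real and imaginary parts, with $\operatorname{sign}(0)=1$. The operator $\mathsf H_s$ keeps $s$ entries of largest modulus.

The scheme has *error $\delta$* if $\|x-\hat x\|_2\le\delta$ for all $x\in\Sigma_s$. It has *$K$ magnitudes* if the real and imaginary parts of all $A_{ij}$ lie in $\{0,\pm\lambda_1,\dots,\pm\lambda_K\}$ for some $\lambda\in\mathbb R^K$. No relation between $A$ and $\Phi$ is assumed. One sign bit and $b-1$ magnitude bits correspond to $K=2^{b-1}$.

With fixed resolutions, each realization of QPBPQ is a scheme with $K=1$. To cover $\Sigma_s$, it quantizes the measurements to $\sqrt s\,(\pm1\pm\mathsf i)$ and the matrix to $\pm1\pm\mathsf i$, and it divides by $m$. At $x=0$ the measured signs are independent and centered. Hence $\mathbb E|u_j|^2=4s/m$ and $\mathbb E\|\hat x\|_2^2\ge4s^2/m$.

In Secs. 3 and 4 we consider a scheme with error $\delta$, and we assume
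$$s\ge4,\qquad 0<\delta\le 1/256,\qquad N\ge s/\delta^2.\tag{2}$$
We call the $2m$ real sign tests in (1) *comparators*. A comparator of frequency $k$ tells on which side of a line in $\mathbb C$ the number $(Fx)_k$ lies. Grouping the comparators by frequency gives
$$u(x)=\sum_{k\in\mathbb Z_N}f_k\big((Fx)_k\big),\tag{3}$$
with piecewise constant functions $f_k:\mathbb C\to\mathbb C^N$.

**Lemma 1.** *Let $x$ and $h$ have norm at most $1$ and at most $s/2$ nonzero entries each. Then*
$$|\langle u(x)-x,h\rangle|\le2\delta,\qquad \|u(x)\|_2\le3\delta\sqrt{N/s}.$$

*Proof.* At least $s/2$ of the retained entries of $u(x)$ lie outside the support of $x$. Their total energy is at most $\delta^2$. Every discarded entry therefore has modulus at most $\delta\sqrt{2/s}$. So $u(x)=x+e+e'$, with $\|e\|_2\le\delta$ and $\|e'\|_\infty\le\delta\sqrt{2/s}$. The claims follow from $\|h\|_1\le\sqrt{s/2}$ and $1\le\delta\sqrt{N/s}$. ∎

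## 3 Lower Bound on Quantized PBP

Let $\omega$ be the number of distinct prime factors of $N$.

**Theorem 1.** *Under (2), a scheme with error $\delta$ and $K$ magnitudes satisfies*
$$m\ge \frac cL\,\delta^{-2}s^{1+1/(2K)},$$
*where $L=1$ if $N$ is a power of two, and $L=2^\omega\log s$ otherwise.*

We test the scheme on signals with $R$ nonzero entries and a concentrated spectrum. They move few comparators, so $u$ must make large jumps to reproduce them. The jumps must also be small enough to keep the other entries of $u$ quiet. This forces a short integer combination of the magnitudes to have size about $\delta^2\sqrt R/s$, for every $R$. We then show that $K$ numbers cannot serve all these scales unless $m$ is large.

**Lemma 2.** *Let $h$ be a unit vector with at most $R\le s/4$ nonzero entries, and let $\beta\in\mathbb C$ with $|\beta|\le1/2$. Let $M_k$ count the comparators of frequency $k$ that are not constant on $\{\beta+\frac g2(Fh)_k:|g|=1\}$. Set $M=\sum_kM_k$ and $W_R=144\,\delta^2\sqrt R/s$. Then some $a\in\mathbb Z^K$ satisfies*
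$$\tfrac12W_R\le2^{-\omega}|\langle\lambda,a\rangle|\le W_R,\qquad \|a\|_1\le C\,2^\omega MR\,\delta^2/s.$$

*Proof.* For a prime $p\mid N$, put $\theta_p=e^{2\pi\mathsf i\lfloor p/2\rfloor/p}$. For a function $\phi$ on the unit circle, let $\Delta_p\phi(g)=\frac12(\phi(g)-\phi(\theta_pg))$, and let $\Delta$ be the product of these operators. When $N$ is a power of two, $\Delta$ just takes the odd part.

The operator $\Delta$ multiplies $g^l$ by $\prod_p(1-\theta_p^l)/2$. This factor vanishes unless $l$ is coprime to $N$. For $l=1$ its modulus is
$$\prod_{p\mid N,\ p\text{ odd}}\cos\frac{\pi}{2p}\ \ge\ 1-\frac{\pi^2}8\Big(\frac{\pi^2}8-1\Big)>0.7.$$

Draw $g$ uniformly on the unit circle and, independently, $j$ uniformly in $\mathbb Z_N$. Let $h^{(j)}$ be the cyclic shift of $h$ by $j$. Put
$$\phi_k(g)=f_k\big(\beta+\tfrac g2(Fh)_k\big),\qquad D_k=(\Delta\phi_k)(gF_{kj}),\qquad D=\sum_kD_k.$$
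Let $e_0$ be the basis vector of index $0$. By (3), $D$ is obtained by applying $\Delta$ to $g\mapsto u(\beta e_0+\frac g2h^{(j)})$. It is thus a signed average of values of $u$ at signals covered by Lemma 1. Since $\Delta$ kills constants,
$$\|D\|_2\le3\delta\sqrt{N/s},\qquad |\langle D,h^{(j)}\rangle|\ge0.35-2\delta\ge\tfrac14.\tag{4}$$

Write $\Delta\phi_k(g)=\sum_lc_{k,l}\,g^l$ in $L^2$. For $k\ne k'$,
$$\mathbb E\langle D_k,D_{k'}\rangle=\sum_l\langle c_{k,l},c_{k',l}\rangle\,\mathbb E\, e^{-2\pi\mathsf i l(k-k')j/N}=0,$$
because only $l$ coprime to $N$ occur. Moreover, $gF_{kj}$ is independent of $j$, and so is $D_k$. Therefore
$$\mathbb E|\langle D_k,h^{(j)}\rangle|\le\frac{\|h\|_1}N\,\mathbb E\|D_k\|_1\le\frac{\sqrt R}N\,\mathbb E\|D_k\|_1.$$
Combining these facts with (4) gives
$$\sum_k\mathbb E\|D_k\|_2^2\le\frac{9\delta^2N}s,\qquad \sum_k\mathbb E\|D_k\|_1\ge\frac N{4\sqrt R}.\tag{5}$$
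In particular $M\ge1$. Both inequalities remain true if we view $D_k$ as a vector of $\mathbb R^{2N}$, as we now do.

By the first inequality, the coordinates of modulus above $W_R$ contribute at most $N/(16\sqrt R)$ to the second sum. The coordinates of $D_k$ of modulus at most $M_k/(32M\sqrt R)$ also contribute at most $N/(16\sqrt R)$, in total over $k$. Hence some coordinate of some $D_k$ takes a value $w$ with
$$\frac{M_k}{32M\sqrt R}<|w|\le W_R.$$

Each comparator adds an element of $\{0,\pm\lambda_1,\dots,\pm\lambda_K\}$ to each real coordinate of $f_k$, and $\Delta$ removes the constant comparators. Thus $w=2^{-\omega}\langle\lambda,a'\rangle$, with $a'\in\mathbb Z^K$ and $\|a'\|_1\le2^\omega M_k$. The vector $a=\lfloor W_R/|w|\rfloor\,a'$ has the required properties. ∎

The next lemma is a determinant argument of a kind familiar from the geometry of numbers.

**Lemma 3.** *Let $a_0,\dots,a_J\in\mathbb Z^K$ have Euclidean norm at most $Q$. Suppose that the numbers $w_i=|\langle\lambda,a_i\rangle|$ are positive and that $w_{i+1}\le3w_i$. Then $w_J\le(5Q)^Kw_0$.*

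*Proof.* Let $E_i$ be the span of $a_0,\dots,a_i$, and let $\gamma_i$ be the norm of the projection of $\lambda$ on $E_i$. Then $\gamma_0=w_0/\|a_0\|_2$ and $w_i\le Q\gamma_i$.

If $a_{i+1}\in E_i$, then $\gamma_{i+1}=\gamma_i$. Otherwise, let $d_i\le Q$ be the distance from $a_{i+1}$ to $E_i$. The component of $\lambda$ in the new orthogonal direction is at most $(w_{i+1}+Q\gamma_i)/d_i\le4Q\gamma_i/d_i$. Hence $\gamma_{i+1}\le5Q\gamma_i/d_i$.

The second case occurs at most $K-1$ times. The product of $\|a_0\|_2$ and the corresponding $d_i$ is at least $1$, since its square is the Gram determinant of independent integer vectors. As $Q\ge1$, we obtain $w_J\le Q(5Q)^{K-1}w_0$. ∎

*Proof of Theorem 1.* For each power of two $R\le s/4$, we first choose $h$ and $\beta$ so that
$$2^\omega MR\le CLm.\tag{6}$$

Suppose that $N$ is a power of two. We use Dirac combs, the extremal signals of the discrete uncertainty principle [8]. Some residue class $k_0$ modulo $R$ contains the frequencies of at most $2m/R$ comparators. Let $h_j=R^{-1/2}e^{2\pi\mathsf ik_0j/N}$ when $N/R$ divides $j$, and $h_j=0$ otherwise. Then $Fh$ vanishes outside this class, so (6) holds with $\beta=0$.

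For general $N$, let $d=\lceil2\log_2s\rceil$ and $r=\lceil R/d\rceil$. Let $h$ be the $d$-fold convolution of the indicator of $\{0,\dots,r-1\}$, normalized in $\ell_2$. It has $d(r-1)+1\le R$ nonzero entries. For $N/r\le|k|\le N/2$,
$$|(Fh)_k|\le\sqrt R\,\Big|\frac{\sin(\pi rk/N)}{r\sin(\pi k/N)}\Big|^d\le\sqrt R\,2^{-d}\le\frac1s.$$
The other frequencies form a fraction at most $3/r$ of $\mathbb Z_N$. Now modulate $h$ by a uniformly random frequency, and draw $\beta$ uniformly in the disc of radius $1/2$. A given line passes within distance $t$ of $\beta$ with probability at most $\min\{1,Ct\}$. Hence $\mathbb EM\le Cm/r\le Cmd/R$, and (6) holds for some realization.

Lemma 2 now gives one integer vector for each $R=1,2,4,\dots$, of norm at most $Q=CLm\delta^2/s$. The ratio of consecutive values of $|\langle\lambda,a\rangle|$ is at most $2\sqrt2<3$. The last $R$ exceeds $s/8$, so the last value is at least $\sqrt s/6$ times the first. Lemma 3 gives $(5Q)^K\ge\sqrt s/6$, and therefore $Q\ge s^{1/(2K)}/30$. ∎

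## 4 Lower Bound at Full Precision

The second obstruction does not depend on the alphabet.

**Theorem 2.** *Under (2), and if $s\ge C\log^3N$, every scheme with error $\delta$ satisfies*
$$m\ge c\,\delta^{-2}s\,\min\big\{\delta^{-1},\sqrt{s/\log N}\big\}.$$

By (3), the mean of $u$ at a random signal depends only on the laws of the individual Fourier coefficients. We build two random sparse signals with different means that no single frequency can tell apart. The tool is a variant of Maurey's empirical method (see [1, Ch. 12]) in which these laws are controlled exactly.

In this section $R=\lfloor s/2\rfloor$ and $\sigma=C\sqrt{\log N}$.

**Lemma 4.** *Let $s\ge C\log^3N$, and let $\xi\in\mathbb C^N$ satisfy $\|\xi\|_1\le\sqrt R/4$ and $\|\xi\|_\infty\le1/(4\sqrt R)$. There is a random $R$-sparse vector $X_\xi$, with $\mathbb EX_\xi=\xi$ and $\|X_\xi\|_1\le\sqrt R/2$, such that for every $k$:*

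*(a) the law of $(FX_\xi)_k$ depends only on $(F\xi)_k$, and it gives no mass to any line;*

*(b) each of the events $|(FX_\xi)_k-(F\xi)_k|>\sigma$ and $\|X_\xi\|_2>1$ has probability at most $N^{-10}$.*

*Proof.* Put
$$\pi_j=\frac{4|\xi_j|}{\sqrt R}+\frac1N\Big(1-\frac{4\|\xi\|_1}{\sqrt R}\Big)\le\frac2R.$$
Draw $R$ independent pairs $(j_t,g_t)$ with density $\pi_j+\frac4{\sqrt R}\operatorname{Re}(\bar g\xi_j)$. This density is taken with respect to the counting measure on $\mathbb Z_N$ times the uniform probability on the unit circle. Set
$$X_\xi=\frac1{2\sqrt R}\sum_{t=1}^Rg_te_{j_t},$$
which has mean $\xi$.

Substituting $\zeta=gF_{kj}$ and summing over $j$ shows that $g_tF_{kj_t}$ has density
$$1+\tfrac4{\sqrt R}\operatorname{Re}\big(\bar\zeta\,(F\xi)_k\big)$$
on the circle. This proves (a), since a circle meets a line in at most two points. Hoeffding's inequality gives the first part of (b).

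Let $n_j$ count the $t$ with $j_t=j$. Then $\|X_\xi\|_2^2\le\sum_jn_j^2/(4R)$ and $\mathbb E\sum_jn_j^2\le R+R^2\sum_j\pi_j^2\le3R$. For $d=\lceil C\log N\rceil$, the probability that some $n_j\ge d$ is at most $N2^d/d!\le N^{-10}/2$. Changing one $j_t$ changes $\sum_j\min\{n_j,d\}^2$ by at most $2d$. By the bounded differences inequality, this sum exceeds $4R$ with probability at most $e^{-R/(2d^2)}\le N^{-10}/2$. ∎

*Proof of Theorem 2.* We may assume $m\le N^2$, since otherwise the claim follows from (2). Let $m_k$ be the number of comparators of frequency $k$.

*Step 1: rare events are harmless.* Fix a unit $R$-sparse vector $h$, and put $\varphi_k=\langle f_k,h\rangle$. Consider a line of frequency $k$ that meets the disc $\mathbb D=\{|y|\le\sqrt R/2\}$. The jump of $\varphi_k$ across this line is constant along it, and we claim that its modulus is at most $1$.

Among the signals supported on $\{0,\dots,R-1\}$, the line defines a real affine hyperplane that contains a point of norm at most $1/2$. Different pairs of a frequency and a line define different hyperplanes, because the vectors $(F_{k0},F_{k1})$ are pairwise non-proportional. We can therefore cross this hyperplane, and no other, inside the unit ball. Lemma 1, applied on both sides, bounds the jump by $4\delta\le1$.

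So $\varphi_k$ varies by at most $m_k$ on $\mathbb D$ with its lines removed. Comparing with a small generic multiple of $e_0$ gives $|\langle u(X_\xi),h\rangle|\le2m+1$ almost surely. Lemmas 1 and 4 then yield
$$\big|\mathbb E\langle u(X_\xi),h\rangle-\langle\xi,h\rangle\big|\le2\delta+N^{-10}(2m+1+\sqrt R)\le3\delta.\tag{7}$$

*Step 2: a pulse that is close to few thresholds.* Let $r=\lceil R/2\rceil$. Take the triangle $(r-|j|)_+$, normalize it in $\ell_2$, and modulate it by a uniformly random frequency. The result $h$ is $R$-sparse. Write $\eta=Fh$.

Before modulation the spectrum is nonnegative, so its average equals the central entry, which is at most $\sqrt{3/(2r)}$. Thus
$$\mathbb E|\eta_k|=\|\eta\|_1/N\le2/\sqrt R,\qquad \mathbb E|\eta_k|^2=1.$$

Let $\rho=16\delta\le1/16$, and draw $t$ uniformly in the complex disc of radius $1/16$. Call $k$ *active* if one of its lines passes within distance $\rho|\eta_k|+\sigma$ of $t\eta_k$. Given $h$, and if $\eta_k\neq0$, this has probability at most $Cm_k(\rho+\sigma/|\eta_k|)$. We can therefore fix $h$ and $t$ such that
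$$\Omega:=\sum_{k\text{ active}}|\eta_k|^2\le Cm\big(\rho+\sigma/\sqrt R\big).\tag{8}$$

*Step 3: $\Omega$ must be large.* Suppose that $\Omega\le R/(8\rho)^2$. Let $h'$ have Fourier coefficients $\eta_k$ at the active frequencies and $0$ elsewhere. Then
$$\|h'\|_1\le\sqrt\Omega,\qquad \|h\|_\infty,\|h'\|_\infty\le2/\sqrt R,\qquad \langle h',h\rangle=\Omega/N\le\tfrac12.$$
So Lemma 4 applies to both $\xi=th+\rho h$ and $\xi'=th+\rho h'$.

If $k$ is active, $(FX_\xi)_k$ and $(FX_{\xi'})_k$ have the same law. If $k$ is not active, then with probability at least $1-2N^{-10}$ both lie within $\rho|\eta_k|+\sigma$ of $t\eta_k$, where $\varphi_k$ is constant. By (3) and Step 1,
$$\big|\mathbb E\langle u(X_\xi),h\rangle-\mathbb E\langle u(X_{\xi'}),h\rangle\big|\le2N^{-10}\sum_km_k\le\delta.$$
Together with (7), this gives $|\langle\xi-\xi',h\rangle|\le7\delta$. But $\langle\xi-\xi',h\rangle\ge\rho/2=8\delta$, a contradiction.

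Hence $\Omega>R/(8\rho)^2$, and (8) proves the theorem. ∎

## 5 A Matching Construction

A matrix $\Phi^0\in\mathbb C^{n\times N}$ has the RIP$(2s,\delta)$ if $\big|\frac1n\|\Phi^0v\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ for all $2s$-sparse $v$. The construction uses only this property and the boundedness of the entries.

**Theorem 3.** *Let $4\le s\le N/2$, $0<\delta<1$ and $K\ge1$. Let $\Phi^0$ have entries of modulus at most $1$ and the RIP$(2s,\delta)$, with $n\ge C\delta^{-2}s\log(nN)$. By repeating its rows, one can form a matrix $\Phi$ with*
$$m\le Cn\min\big\{(s^{1/(2K)}+\delta^{-1})\log s,\ \sqrt s\big\}$$
*rows, and choose $\tau$ and $A$ so that (1) has error $C\delta$. Moreover $A=\operatorname{diag}(w)\Psi$, where $\Psi$ has entries $\pm1\pm\mathsf i$ and $w$ takes at most $K$ values.*

The first bound uses a classical logarithmic quantizer [9], thinned at random for each matrix entry so that only $K$ step sizes remain. The second writes the dithered quantizer of [2] as a sum of comparators. Both use the binarized matrix and the error splitting of [3].

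*Proof.* For $x\in\Sigma_s$, put $y=\Phi^0x$, so that $\|y\|_\infty\le\sqrt s$ and $\|y\|_2^2\le2n$. Draw independent $B_{ij}\in\{\pm1\pm\mathsf i\}$ with mean $\Phi^0_{ij}$. Let $\mathcal V$ be a union of $\frac12$-nets of the unit spheres on all supports of size $2s$, with $\log|\mathcal V|\le Cs\log N$.

Both designs have the form
$$u_j(x)=\frac1n\sum_{i=1}^n\bar B_{ij}\,\mathcal Q_{ij}(y_i),\tag{9}$$
where each $\mathcal Q_{ij}$ is a weighted sum of comparators acting on real and imaginary parts. Once the thresholds are fixed, the $\mathcal Q_{ij}$ are independent of each other and of $B$, and their mean $\mathcal Q_i$ does not depend on $j$. Writing $\mathcal Q(y)=(\mathcal Q_i(y_i))_i$, we will ensure that
$$|\mathcal Q_{ij}(y_i)|\le C(1+|y_i|),\qquad \operatorname{Re}\langle\mathcal Q(y)-y,\Phi^0v\rangle\le C\delta n,\tag{10}$$
for all $x\in\Sigma_s$ and $v\in\mathcal V$.

*First design.* Let $\Gamma$ be the least power of two with $\Gamma\ge s^{1/(2K)}$. Let $q$ be the least power of two with $q\ge\max\{\Gamma,1/\delta\}$. Cover $[0,\sqrt s]$ by $[0,1]$ and the intervals $[T,2T]$, where $T=1,2,4,\dots$ and $T<\sqrt s$. Cut each interval into $q$ equal cells. The thresholds are the midpoints of the cells and their negatives, which makes $O(q\log s)$ thresholds per row.

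For an interval of length $T$, let $\mu$ be the least of $\Gamma,\dots,\Gamma^K$ with $\mu\ge T$. Then $\mu/T$ is a power of two not exceeding $\Gamma$, so it divides $q$. Independently for each $(i,j)$, keep the midpoints whose index lies in a uniformly random residue class modulo $\mu/T$. Each kept midpoint $\theta$ contributes
$$\frac\mu{2q}\big(\operatorname{sign}(t-\theta)+\operatorname{sign}(t+\theta)\big)$$
to $\mathcal Q_{ij}(t)$, for real $t$.

The whole interval contributes at most $T$ in modulus, and nothing if it lies above $|t|$. Hence $|\mathcal Q_{ij}(t)|\le\max\{1,2|t|\}$. Each midpoint is kept with probability $T/\mu$, so the mean quantizer rounds $t$ to a nearest signed cell endpoint. Its error is at most $\delta\max\{1,|t|\}$. Thus $\|\mathcal Q(y)-y\|_2\le C\delta\sqrt n$, and (10) follows from the Cauchy–Schwarz inequality.

In (9), an entry of $A$ is either $\frac\mu{2qn}B_{ij}$ or $0$. Take each measurement twice, and write these values as $\frac\mu{4qn}(B_{ij}\pm B_{ij})$. Then $A$ has the required form.

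*Second design.* Give each real coordinate an independent dither $\theta$, uniform on $[-\frac12,\frac12]$. For every $j$, use the quantizer $t\mapsto\lfloor t+\theta\rfloor+\frac12$. It is monotone and unbiased, and its error is at most $1$. For $|t|\le\sqrt s$ it equals
$$\frac12\sum_{l\in\mathbb Z,\ |l|\le\sqrt s+1}\operatorname{sign}(t+\theta-l),$$
so it needs $O(\sqrt s)$ thresholds and a single gain.

To prove (10), identify $\mathbb C^n$ with $\mathbb R^{2n}$. Taking a $(\delta/\sqrt s)$-net on each support gives a set of at most $\exp(Cs\log(nN))$ vectors $y'$ that approximates every $y$ within $\delta$ in $\ell_\infty$. For $p=\Phi^0v$ and $y''=y'+\delta\operatorname{sign}(p)$, monotonicity gives
$$\langle\mathcal Q(y)-y,p\rangle\le\langle\mathcal Q(y'')-y'',p\rangle+2\delta\|p\|_1.$$
Here $\|p\|_2^2\le2n$ and $\|p\|_1\le2n$. By Hoeffding's inequality, the first term on the right exceeds $\delta n$ with probability at most $e^{-cn\delta^2}$. A union bound over $y'$ and $v$ provides dithers for which (10) holds, and we fix them.

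*The error of (9).* For fixed $x$ and $v\in\mathcal V$, the number
$$\operatorname{Re}\big\langle u(x)-\tfrac1n(\Phi^0)^*\mathcal Q(y),\,v\big\rangle$$
is a sum of independent centered terms indexed by $(i,j)$. They are bounded by $C|v_j|(1+|y_i|)/n$, and the squares of these bounds sum to at most $C/n$. So this number exceeds $\delta$ with probability at most $e^{-cn\delta^2}$.

It depends on $x$ only through $z(x)$. On each support, the $2m$ comparators cut $\mathbb R^{2s}$ into at most $(Cm)^{2s}$ faces. Using the design with fewer rows, we get at most $\exp(Cs\log(nN))$ values of $z(x)$. By a union bound, there is a realization for which the number is at most $\delta$ for all $x$ and $v$.

Together with (10), this gives $\|(u(x)-\frac1n(\Phi^0)^*y)_{\mathcal T}\|_2\le C\delta$ whenever $|\mathcal T|\le2s$. Let $\mathcal T$ be the union of the supports of $x$ and $\hat x$. The RIP gives $\|(\frac1n(\Phi^0)^*y)_{\mathcal T}-x\|_2\le\delta$. Since $\hat x$ is a best $s$-term approximation of $u(x)_{\mathcal T}$,
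$$\|x-\hat x\|_2\le2\|u(x)_{\mathcal T}-x\|_2\le C\delta.\qquad∎$$

**Corollary.** *Assume (2), and let $N$ be a prime power. Put*
$$m_\star=\frac s{\delta^2}\Big(s^{1/(2K)}+\min\{\delta^{-1},\sqrt s\}\Big).$$
*The least $m$ for which a scheme with $K$ magnitudes has error $\delta$ lies between $c\,m_\star/\log^2N$ and $C\,m_\star\log^5N$. The same holds for unrestricted $A$, with $s^{1/(2K)}$ replaced by $1$.*

*Proof.* If $n\ge C\delta^{-2}s\log^4N$, then $n$ independent uniform rows of $F$ have the RIP$(2s,\delta)$ with positive probability [1, Thm. 12.31]. Theorem 3, applied with $c\delta$ in place of $\delta$, gives the upper bound.

If $s\ge C\log^3N$, Theorems 1 and 2 give the lower bound. Otherwise $\sqrt s\log s\le C\log^2N$, and Theorem 1 alone suffices. The last claim follows because the constants do not depend on $K$, and every matrix has finitely many magnitudes. ∎

## 6 Conclusion

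For prime power lengths in the range (2), and up to logarithmic factors, the best uniform error of a binary back-projection from 1-bit Fourier measurements is $s^{3/4}/\sqrt m$. This improves on the uniformly dithered scheme by a factor $s^{1/4}$, and it misses $\sqrt{s/m}$ by the same factor. At constant accuracy, each further bit per matrix entry halves the excess exponent in $m\approx s^{1+2^{-b}}$. Once $\delta\le s^{-1/2}$, further bits save at most logarithmic factors.

The lower bounds concern fixed thresholds and a single back-projection followed by hard thresholding. They do not cover signal-dependent gain control or iterative decoders. It remains open how many binary back-projections an iterative decoder needs in order to avoid the $s^{3/2}$ cost, and whether the factor $2^\omega$ in Theorem 1 can be removed.
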